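# Generalization bounds for adaptively tuned uniformly stable algorithms with nearly optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Vondrák (2019) showed that an algorithm with uniform stability $1/\sqrt n$ generalizes about as well as a fixed function. Their theorem requires the algorithm to be chosen before the data are seen. We ask what happens when it is chosen after $k$ trial runs on the same dataset, each of which reveals the training loss of a $\gamma$-uniformly stable algorithm to accuracy $\tau$.

For $\gamma\ge1/\sqrt n$ and $1/n\le\tau\le1/\log^2n$, we prove that the best possible guarantee on the estimation error is $\tilde\Theta(\min\{1,\gamma k,\gamma\sqrt k/\tau\})$. In particular, for $\gamma=1/\sqrt n$, only $\tilde O(\sqrt n)$ accurate reports can produce constant estimation error, whereas fixed functions withstand $\tilde\Omega(n)$.

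The upper bound follows from a common extension of the generalization theorems for uniform stability and for differential privacy. The lower bound uses a new multiscale attack that succeeds however the reports are perturbed. We also show that no estimator can track the true losses of more than $\tilde O(1/\gamma^2)$ adaptively chosen stable algorithms, and that this is tight.

## 1 Introduction

A dataset $S=(s_1,\dots,s_n)$ is drawn i.i.d. from a distribution $P$ on $Z$. We identify a learning algorithm with the function $M:Z^n\times Z\to[0,1]$ that gives the loss at $z$ of the model trained on $S$. It is *$\gamma$-uniformly stable* if replacing one element of $S$ moves each value $M(S,z)$ by at most $\gamma$. Its *estimation error* is the gap between its true loss and its training loss:
$$\Delta_S(M)=\Big|\mathbb E_{z\sim P}M(S,z)-\frac1n\sum_{i=1}^nM(S,s_i)\Big|.$$

Stability bounds concern a fixed $M$. In practice one runs an algorithm, looks at the loss, changes the features or the hyperparameters, and runs it again. Each algorithm tried may be stable, but the last one depends on the data through all the earlier losses. How large can its estimation error be?

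We model this as a game. In round $t=1,\dots,k$, an *analyst* submits a $\gamma$-uniformly stable $M_t$, called a *query*. A *mechanism* holding $S$ replies with a *report*. The analyst sees $S$ only through the reports, and at the end outputs one more $\gamma$-uniformly stable $M$. The mechanism is *$\tau$-accurate* if every report is within $\tau$ of the training loss of the query. It may use this slack in any way to prevent overfitting.

### 1.1 Prior work

For fixed $M$, Bousquet and Elisseeff [BE02] proved a high-probability bound of order $\gamma\sqrt n+1/\sqrt n$. Feldman and Vondrák reduced the first term to $\sqrt\gamma$ [FV18] and then to $\tilde O(\gamma)$ [FV19]. Their result was sharpened in [BKZ20], and Nguyen-Cung and Nguyen [NN26, Corollary 1] showed that for all $p\ge2$,
$$\|\Delta_S(M)\|_{L_p}\le33p\gamma+\sqrt{2p/n}.\tag{1}$$
Dewasurendra [Dew26] showed that this is optimal. A union bound over transcripts turns (1) into the bound $\tilde O(\gamma k+\sqrt{k/n})$ for our game.

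When $\gamma=0$, the queries are fixed functions, as in adaptive data analysis [DFH+15a, BNS+16]. Noisy reports help there because a function selected with $\varepsilon$-differential privacy has estimation error about $\varepsilon+1/\sqrt n$. Feldman and Vondrák name tuning as a motivation for their bounds, and remark that they know no way to relate them to this theorem [FV19, §1.4].

The known extensions of that theorem lose factors of $n$ here. Treating the estimation error as a low-sensitivity query [BNS+16] gives $\varepsilon\gamma n+\gamma\sqrt n$, which is vacuous for $\gamma\ge1/\sqrt n$. Combining (1) with max-information bounds [DFH+15b, RRST16] leaves a term $\gamma\varepsilon^2n$. The lower bounds of [HU14, SU15] use only fixed functions, and need order $n^2$ queries to force constant error.

### 1.2 Our contribution

We determine the value of the game up to logarithmic factors. Let
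$$\Phi=\min\Big\{1,\ \ \gamma k+\sqrt{\frac kn},\ \ \frac{\gamma\sqrt k}{\tau}+\frac1{\sqrt n}\Big\}.$$

**Theorem 1.1.** *There is a constant $c$ such that the following holds for all sufficiently large $n$ and all $k\ge1$, $\gamma\in[1/n,1]$ and $\tau\in[1/n,1/2)$.*

*(a) For every $\delta\in(0,1/2]$ there is a $\tau$-accurate mechanism such that, for every $P$ and every analyst,*
$$\Pr\big[\Delta_S(M)>c\,\Phi\log(nk/\delta)\big]\le\delta.$$

*(b) If $\tau\le\gamma\sqrt n/\log^2n$, there are a distribution $P$ on at most $2n$ points and an analyst such that, against every $\tau$-accurate mechanism,*
$$\mathbb E\,\Delta_S(M)\ge\frac{\Phi}{c\log^6n}.$$

Part (b) holds even if the mechanism knows $P$. For such mechanisms the condition on $\tau$ is necessary up to logarithms: for larger $\tau$, McDiarmid's inequality shows that the expected training loss is an accurate report with high probability.

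Each of the $k$ queries in (b) has equal training and true loss. The lower bound therefore persists if the reports come from an unlimited supply of fresh validation data. Such reports would reveal nothing about $S$ if the queries were fixed functions.

Part (a) rests on the following theorem, which says that the costs of private selection and of stability add.

**Theorem 1.2.** *Let $K$ be an $(\varepsilon,\delta_0)$-differentially private algorithm, with $0<\varepsilon\le1$, whose outputs are $\gamma$-uniformly stable algorithms. For every $P$ and $\delta\in(0,1/2]$, with probability at least $1-\delta-4n\delta_0/\varepsilon$ over $S\sim P^n$ and $M=K(S)$,*
$$\Delta_S(M)=O\Big(\varepsilon+\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n}\Big).$$

**Proof approach:** For Theorem 1.2 we apply the dataset size reduction of [FV19] with blocks of about $1/\varepsilon^2$ points. A private algorithm reveals little about any one block, so (1) can be used on each.

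Most of the work is in the lower bound. The analyst learns far too few bits to describe the dataset, but its queries see the dataset. It therefore only needs a short hint that allows a query to memorize the data *stably*. Noise makes this hint hard to learn. We build it in stages, and each stage strengthens the signal from which the next one is read.

### 1.3 Applications

**Training after private preprocessing.** Suppose that a representation is learned with $\varepsilon$-differential privacy and regularized ERM is then run on the same data. The excess loss is $O(\varepsilon+\log(1/\delta)/\sqrt n)$, independently of the dimension (Corollary 4.1).

**Estimating the true loss.** One may want the reports themselves to estimate the true losses. For $\gamma\ge1/\sqrt n$, the best accuracy achievable for training and true losses simultaneously is
$$\tilde\Theta\big(\min\{1,\ \gamma k,\ \sqrt\gamma\,k^{1/4}\}\big).\tag{2}$$
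Thus noise begins to help only at $k\approx\gamma^{-2/3}$.

A mechanism could also ignore the training loss and use a holdout set, cross-validation or any other estimator. Our attack extends to all of these.

**Theorem 1.3.** *Let $n$ be sufficiently large and $1/n\le\gamma\le\alpha\le1/20$. There are $k=\tilde O(\alpha^2/\gamma^2)$ and a finite domain $Z$ with the following property. For every mechanism there are a distribution $P$ and an analyst making $k$ queries such that, with probability at least $3/4$, some report differs from the true loss by more than $\alpha$.*

At constant accuracy, the number of answerable queries is therefore $\tilde\Theta(1/\gamma^2)$. This is the $n^2$ law for fixed functions, with $n$ replaced by $1/\gamma$. For unrestricted estimators and $\alpha=o(1)$, we leave a gap between $\gamma\sqrt k$ and (2).

### 1.4 Other related work

Chaudhuri and Vinterbo [CV13] use stability of validation scores to tune parameters privately. Foster et al. [FGK+19] study selection from a stable family of hypothesis sets. Feldman and Steinke [FS17] handle adaptively chosen estimators that run on small subsamples, whereas our queries train on the entire dataset. Lyu and Talwar [LT25] prove lower bounds for fixed functions against mechanisms that are accurate on both the sample and the population.

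Our attack borrows secure sketches [DORS08], linear reconstruction [DN03], distance to instability [TS13], and clustering by random radii and random shifts [Bar96, MPX13]. The last stage of the proof of Theorem 1.3 adapts the encrypted fingerprinting attack of [HU14, SU15], which builds on Tardos codes [Tar03]. The new ingredient is the recursion in Lemma 3.6. Our analysts are not computationally efficient.

## 2 Preliminaries

We take domains and the output sets of private algorithms to be countable. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log n$, and $n$ is sufficiently large in all lower bounds. Powers of $4$ include $1$.

A function of $S$ has *sensitivity* $b$ if replacing one element changes it by at most $b$. For $\gamma\ge1/n$, the training loss of a query has sensitivity at most $\gamma+1/n\le2\gamma$.

An algorithm $K$ is *$(\varepsilon,\delta_0)$-differentially private* if $\Pr[K(S)\in E]\le e^\varepsilon\Pr[K(S')\in E]+\delta_0$ for all events $E$ and all $S,S'$ differing in one element. We use one standard privacy bound.

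**Lemma 2.1 ([BS16]).** *Adding independent $\mathcal N(0,\sigma^2)$ noise to $k$ adaptively chosen functions of sensitivity $b$ is $(\zeta+2\sqrt{\zeta\ln(1/\delta_0)},\delta_0)$-differentially private for every $\delta_0\in(0,1)$, where $\zeta=kb^2/(2\sigma^2)$.*

We also use the Gumbel-max identity: if the $G_c$ are independent standard Gumbel variables indexed by a finite set, then $c$ maximizes $a_c+G_c$ with probability $e^{a_c}/\sum_{c'}e^{a_{c'}}$.

## 3 Proof of the Main Result

### 3.1 Overview of our approach

Section 3.2 proves the upper bounds. To see the idea of the lower bound, first suppose that $\tau<\gamma/2$. Every function with range $[0,\gamma]$ is stable, so each report can reveal one arbitrary bit about $S$. The analyst learns a random hash of $S$ with $\tilde O(m)$ bits, which identifies $S$ among all datasets within distance $O(m)$.

The final algorithm looks for a nearby dataset with this hash and memorizes it. The dataset it finds is unaffected by $m$ changes to the input. The memorization can therefore have amplitude about $\gamma m$ without violating stability, which gives error about $\gamma k$.

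Now let $N\approx\tau/\gamma$ be large. A bit that survives $A$ changes to the data can be transmitted with amplitude $A$, against adversarial noise $N$. When $A\ll N$, the mechanism can suppress any single such bit. However, it cannot suppress many more than $N^2/A^2$ of them if they come from disjoint parts of the data. We therefore alternate two operations.

**Deepening.** Learn the hashes of most parts, and use them to double $A$.

**Merging.** Only a quarter as many parts are now needed, so merge them in fours.

A level costs about $(N^2/A^2)\cdot A$ queries, so the total is $\tilde O(N^2+m)$. To obtain the whole trade-off, we memorize only a summary that has correlation $\theta$ with the data. The cost becomes $\tilde O(\theta^2N^2+\theta m)$, and the error is about $\gamma m\theta$.

**Remaining issues.** A wrongly learned hash must not spoil every part into which it is later merged. We prevent this by erasing at a random radius. The number of nearby summaries must also stay small, since it determines the length of the hash. We control it with a weight that multiplies under merging and is reset to a constant by deepening.

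### 3.2 Private selection

The first lemma is a second-moment variant of the max-information bound of [RRST16], and uses the same chain rule.

**Lemma 3.1.** *Let $K$ be $(\varepsilon,\delta_0)$-differentially private with $0<\varepsilon\le1$. Let $S,S'\sim P^m$ be independent and let $Y=K(S)$. There is an event $G$, determined by $(S,Y)$, such that $\Pr[G^c]\le4m\delta_0/\varepsilon$ and, for every $g\ge0$,*
$$\mathbb E[g(S,Y)1_G]\le e^{(1+41\varepsilon^2m)/2}\sqrt{\mathbb E\,g(S',Y)^2}.$$

*Proof.* Let $\mu_i$ be the law of $Y$ given $s_1,\dots,s_i$, and put $r_i=\mu_i(Y)/\mu_{i-1}(Y)$. Then $\Lambda=\prod_ir_i$ is the density of $(S,Y)$ with respect to $(S',Y)$. Given $(Y,s_{<i})$, the point $s_i$ has density $r_i=r_i(z)$ with respect to $P$. Let $b_i=P\{z:r_i(z)<e^{-2\varepsilon}\}$, which is a function of $(Y,s_{<i})$.

Privacy and independence give $\mu_i(E)\le e^\varepsilon\mu_{i-1}(E)+\delta_0$ for all $E$, and the same with the two measures exchanged. Taking $E=\{\mu_i>e^{2\varepsilon}\mu_{i-1}\}$ yields
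$$\Pr[r_i>e^{2\varepsilon}]\le\frac{\delta_0}{1-e^{-\varepsilon}}\le\frac{2\delta_0}\varepsilon.$$
The exchanged inequality similarly gives $\mathbb Eb_i\le2\delta_0/\varepsilon$. Let $G$ be the event that all $r_i\le e^{2\varepsilon}$ and $\sum_ib_i\le1$. By Markov's inequality it has the stated probability.

Write $r^2=(2r-1)+(r-1)^2$. Since $\mathbb E_Pr_i=1$ and $(e^{2\varepsilon}-1)^2\le41\varepsilon^2$,
$$\mathbb E\big[r_i1_{r_i\le e^{2\varepsilon}}\mid Y,s_{<i}\big]=\mathbb E_P\big[r_i^21_{r_i\le e^{2\varepsilon}}\big]\le1+41\varepsilon^2+b_i.$$
Hence $\prod_ir_i1_{r_i\le e^{2\varepsilon}}e^{-41\varepsilon^2-b_i}$ has expectation at most $1$, and so $\mathbb E[\Lambda1_G]\le e^{1+41\varepsilon^2m}$. Now apply Cauchy–Schwarz to $g\cdot\Lambda1_G$ under the law of $(S',Y)$. ∎

*Proof of Theorem 1.2.* Let $p=\max\{2,\ln(1/\delta)\}$ and $n'=\min\{n,\lceil p/\varepsilon^2\rceil\}$. Partition $[n]$ into blocks $I$ with $n'\le|I|<2n'$. Define $\Delta^I$ in the same way as $\Delta_S(M)$, but with the training loss averaged over $I$. Then $\Delta_S(M)\le\sum_I\frac{|I|}n\Delta^I$.

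Condition on the points outside $I$. As a function of the remaining points, $K$ is private and each of its outputs is $\gamma$-uniformly stable. Lemma 3.1 and (1), with exponent $2p$, give an event $G_I$ such that
$$\|\Delta^I1_{G_I}\|_{L_p}\le e^{(1+41\varepsilon^2|I|)/(2p)}\Big(66p\gamma+\sqrt{4p/|I|}\Big)=O\Big(\gamma p+\varepsilon+\sqrt{p/n}\Big).$$
Here we used $\varepsilon^2|I|\le3p$. The bound remains valid without the conditioning.

The event $G=\bigcap_IG_I$ fails with probability at most $4n\delta_0/\varepsilon$. By the triangle inequality, $\Delta_S(M)1_G$ satisfies the same $L_p$ bound. Markov's inequality finishes the proof. ∎

*Proof of Theorem 1.1(a).* Let $\sigma=\tau/\sqrt{8\ln(6k/\delta)}$. The mechanism draws $\mathcal N(0,\sigma^2)$ noise, clips it to $[-\tau/2,\tau/2]$, adds it to the training loss, and rounds to the nearest multiple of $\tau$. This is $\tau$-accurate. Fix the analyst's coins. It suffices to prove the bound for each term in the definition of $\Phi$, and the first is trivial.

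There are at most $(n+3)^k$ transcripts. A union bound using (1) gives the second term.

Except with probability $\delta/3$, no noise is clipped. Without clipping, Lemma 2.1 applies with $b=2\gamma$ and $\delta_0=\delta/(12n^2)$. We may assume that $\gamma\sqrt k\log(nk/\delta)/\tau$ is below a small constant, since otherwise the claim is trivial. The resulting $\varepsilon$ then lies in $[1/n,1]$ and is $O(\gamma\sqrt k\log(nk/\delta)/\tau)$. Theorem 1.2, with $\delta/3$ in place of $\delta$, gives the third term. ∎

### 3.3 Reading Lipschitz statistics

In Sections 3.3–3.5 we fix a statistic $X:Z^n\to\mathbb Z^d$ such that $\|X(S)\|_1\le n$, and $\|X(S)-X(S')\|_1\le2$ whenever $S,S'$ differ in one element. The dataset and the $\tau$-accurate mechanism are arbitrary. We write $X=X(S)$ and set
$$N=1+4\tau/\gamma,\qquad J=\lceil10^5\log_2n\rceil.$$

**Lemma 3.2.** *If $f:\mathbb Z^d\to\mathbb Z$ is $2$-Lipschitz in $\ell_1$, then $O(\log n)$ queries determine $f(X)$ to within $N$.*

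*Proof.* Use the query $\mathrm{clamp}_{[0,1]}\big(\frac12+\frac\gamma4(f(X(S))-t)\big)$. It is $\gamma$-uniformly stable and does not depend on $z$. Since $\tau<1/2$, a report of at least $1/2$ implies $f(X)\ge t-4\tau/\gamma$. Any other report implies $f(X)\le t+4\tau/\gamma$. Run a binary search over the integers $t$ with $|t-f(0)|\le2n$. ∎

The next lemma is the reconstruction argument of [DN03].

**Lemma 3.3.** *Let $\mathcal V\subset\mathbb Z^q$ be finite, and let $v:\mathbb Z^d\to\mathcal V$ satisfy $\|v(x)-v(x')\|_1\le2\|x-x'\|_1$. With $O(\log n\cdot\log(n|\mathcal V|))$ queries, the analyst can find $v'\in\mathcal V$ such that $\|v'-v(X)\|_2\le4N$ with probability at least $1-1/n$.*

*Proof.* Draw $\lceil6\ln(n|\mathcal V|)\rceil$ uniform sign vectors $\xi$, and estimate each $\langle\xi,v(X)\rangle$ by Lemma 3.2. Output any $v'\in\mathcal V$ that matches all the estimates to within $N$. One exists, namely $v(X)$.

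If $\|v'-v(X)\|_2>4N$, the Paley–Zygmund inequality gives $|\langle\xi,v'-v(X)\rangle|>2N$ with probability at least $3/16$. Such a $\xi$ excludes $v'$ whatever the mechanism reports. A union bound over $\mathcal V$ proves the claim. ∎

### 3.4 Deepening a decoder

A *decoder* on a block $B\subseteq[d]$ is a map $D:\mathbb Z^B\to(\mathbb Z\cup\{\bot\})^B$. Its values are called *labels*, and $\bot$ marks an erased coordinate. Let $\mathrm{dist}_D(x,c)$ be the $\ell_1$ distance from $x$ to $D^{-1}(c)$, which is infinite if that set is empty. For a parameter $\lambda>0$, define the *depth* and the *weight* by
$$\mathrm{dep}_D(x)=\min_{c\ne D(x)}\mathrm{dist}_D(x,c),\qquad W_D(x)=\sum_ce^{-\lambda\,\mathrm{dist}_D(x,c)}.$$
Both are at least $1$. When decoders on disjoint blocks are concatenated, the new depth is the minimum of the depths and the new weight is the product of the weights.

Depth allows a stable query to use a label that the analyst does not know.

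**Lemma 3.4.** *Let $D$ be a decoder on $[d]$, and let $M_c$ be a $\gamma$-uniformly stable query for each label $c$. Then*
$$M(S,z)=\min\Big\{M_{D(X(S))}(S,z),\ \frac\gamma2\,\mathrm{dep}_D(X(S))\Big\}$$
*is $\gamma$-uniformly stable.*

*Proof.* If two neighboring datasets have the same label, both arguments of the minimum change by at most $\gamma$. Otherwise both depths are at most $2$, so both values lie in $[0,\gamma]$. ∎

We now define the deepening operation. Given a target depth $A\in\mathbb N$, put $R=2JA$ and $Q=\lceil n^{12}e^{2\lambda R}\rceil$. Let $H$ be a uniformly random function from labels to $[Q]$. For $h\in[Q]$ and a radius $\rho\in\{A,3A,\dots,(2J-1)A\}$, define a decoder $D_{h,\rho}$ as follows. If exactly one label $c$ satisfies $H(c)=h$ and $\mathrm{dist}_D(x,c)\le\rho$, then $D_{h,\rho}(x)=c$. Otherwise $D_{h,\rho}(x)=(\bot,\dots,\bot)$.

**Lemma 3.5.** *Fix $x$ with $W_D(x)\le n^4$. With probability at least $1-n^{-4}$ over $H$, the following hold for all $h$.*

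1. *$D_{h,\rho}$ has weight at most $3$ at $x$, for every $\rho$.*
2. *$D_{h,\rho}$ has depth at least $A$ at $x$, for all but at most one of the $J$ radii.*
3. *If $h=H(D(x))$, then $D_{h,\rho}(x)=D(x)$ for every $\rho$.*

*Proof.* Let $t_c=\mathrm{dist}_D(x,c)$ and $w_c=\min\{1,e^{\lambda(R-t_c)}\}$, so that $\sum_cw_c\le n^4e^{\lambda R}$. The collision sum
$$\sum_{c\ne c'}w_cw_{c'}1[H(c)=H(c')]$$
has expectation at most $n^{-4}$. With the stated probability it is less than $1$, and we assume this. Then $H$ is injective on $\{c:t_c\le R\}$, which proves 3.

The load $y=\sum_{c:H(c)=h}w_c$ satisfies $y^2\le y+1$, so $y\le2$. The fully erased label contributes at most $1$ to the new weight. Any other label $c$ attained by $D_{h,\rho}$ has $H(c)=h$, and its new distance from $x$ is at least $\max\{0,t_c-\rho\}$. It therefore contributes at most $w_c$. This proves 1.

For 2, consider the points $x'$ with $\|x'-x\|_1<A$. A label within distance $\rho$ of such a point has $t_c\le R$. At most one label with $t_c\le R$ has hash $h$. If there is none, all these points are erased. If there is one, call it $c$. All these points decode to $c$ when $t_c\le\rho-A$, and all are erased when $t_c\ge\rho+A$. The intervals $(\rho-A,\rho+A)$ are disjoint, so at most one of them contains $t_c$. ∎

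Parts 1 and 2 hold even when $h$ is wrong. This is what keeps errors from multiplying across levels.

### 3.5 The inductive construction

Let $d\le4n^3$ be a power of $4$, let $\lambda\ge1/n$, and let $1\le m\le2n$. Let $u$ be the least power of $4$ with $u\ge16J\lambda^2N^2$, and put
$$A_0=\lceil1/\lambda\rceil,\qquad\Sigma=3uA_0+2m.$$

**Lemma 3.6.** *Suppose that $u\le d$, and split $[d]$ into $u$ equal blocks. Suppose that on each block the analyst draws a random decoder satisfying $\mathbb E\,W(x)\le1+1/J$ for all $x$. Let $D^0$ be their concatenation. Using $O(\lambda\Sigma\log^2n)$ queries, the analyst can construct a decoder $D$ on $[d]$ such that, with probability at least $7/8$:*

1. *$\mathrm{dep}_D(X)\ge m$;*
2. *$D(X)$ and $D^0(X)$ differ in at most $d/1000$ coordinates;*
3. *for some $x'$ with $\|x'-X\|_1\le4J\Sigma$, the unerased coordinates of $D(X)$ agree with $D^0(x')$.*

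*Proof.* Put $A_\ell=2^\ell A_0$ and $u_\ell=\max\{1,u/4^\ell\}$. Let $L$ be the first level with $u_L=1$ and $A_L\ge m$. Then $L\le2\log_2n$ and $A_L\le\max\{\sqrt uA_0,2m\}$, so
$$\sum_{\ell<L}u_\ell A_\ell\le2uA_0+A_L\le\Sigma.\tag{3}$$

At level $\ell<L$ there are $u_\ell$ equal blocks $B$ with decoders $D_B$. The analyst performs four steps.

- **Hash.** For each block, draw a hash $H_B$ for the target depth $A_{\ell+1}$. Let $[Q]$ be its range.
- **Read.** Define $v(x)_{B,h}=\min\{A_\ell,\mathrm{dep}_{D_B}(x_B)\}\cdot1[H_B(D_B(x_B))=h]$. Apply Lemma 3.3 with $\mathcal V$ equal to the image of $v$. The result $v'$ has one nonzero entry $(B,h_B)$ for each block.
- **Deepen.** For each block, draw a fresh uniform radius $\rho$ and replace $D_B$ by $(D_B)_{h_B,\rho}$.
- **Merge.** If $u_\ell>1$, concatenate the decoders in groups of four.

The output $D$ is the single decoder at level $L$.

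To see that Lemma 3.3 applies, let $x,x'$ be adjacent lattice points. They differ in one block. If its label is unchanged, its depth changes by at most $1$. Otherwise both depths equal $1$. In either case $\|v(x)-v(x')\|_1\le2$.

*Number of queries.* We have $|\mathcal V|\le(A_\ell Q)^{u_\ell}$. Since $\lambda A_\ell\ge1$ and $A_\ell\le n^{O(1)}$, we also have $\log(A_\ell Q)=O(\lambda A_\ell\log n)$. Level $\ell$ thus uses $O(\lambda u_\ell A_\ell\log^2n)$ queries, and (3) bounds the total.

*Failures.* From now on, depths and weights are evaluated at $X$. Say that the run *fails* if an initial weight exceeds $n^4$, or if the conclusion of Lemma 3.3 or Lemma 3.5 fails in some application. Until a failure, every weight at the start of a later level is at most $3^4\le n^4$, so Lemma 3.5 remains applicable. There are at most $2d+L$ blocks over all levels. The run therefore fails with probability $O(\log n/n)$.

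*Depth.* Call a block at level $\ell$ *shallow* if its depth is below $A_\ell$. A shallow block at level $0$ has weight at least $1+1/e$, which has probability at most $e/J$. At a later level, part 2 of Lemma 3.5 applies to each of the at most four constituents of the block, because the radii are drawn after the $h_B$ are determined. Hence each block is shallow, with no earlier failure, with probability at most $4/J$. At level $L$ this controls property 1.

*Changed coordinates.* In the absence of failure, the label of a block can change only if $h_B$ is wrong. A block that is not shallow and has a wrong $h_B$ contributes at least $A_\ell^2$ to $\|v'-v(X)\|_2^2$. There are at most $16N^2/A_\ell^2\le u_\ell/J$ such blocks.

Counting failed runs as zero, the expected fraction of coordinates that ever change is therefore at most $5L/J\le10^{-4}$. By Markov's inequality, properties 1 and 2 hold together with probability at least $1-0.1-4/J-o(1)\ge7/8$.

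*Displacement.* At any input, a decoder deepened at level $\ell$ either erases its block or returns the old label of a point within distance $4JA_\ell$. Unwinding the levels and using (3) gives property 3. ∎

### 3.6 The lower bound on estimation error

*Proof of Theorem 1.1(b).* For $d\le n$, let $P$ be uniform on $[d]\times\{\pm1\}$. Let $X_i$ be the sum of $y$ over the data points of the form $(i,y)$. With $\mu=n/d\ge1$, we have $\mathbb EX_i^2=\mu$ and $\mathbb EX_i^4\le\mu+3\mu^2\le4\mu^2$. By Hölder's inequality,
$$\mathbb E\|X\|_1\ge\tfrac12\sqrt{nd},\qquad\mathbb E\|X\|_2\le\sqrt n.\tag{4}$$
The assumption on $\tau$ gives $N=O(\sqrt n/\log^2n)$. Put $k'=k/(C\log^6n)$ for a large constant $C$.

If $k'<1$, no queries are needed. For $d=n$, the output $\gamma(1-y\,\mathrm{sign}X_i)/2$ has expected error at least $\gamma/4$. For $d=1$, the output $(1-y)/2$ has expected error at least $1/(4\sqrt n)$. The better of these proves the claim.

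Assume now that $k'\ge1$. Since
$$\Phi\le\min\{1,\sqrt{k/n}\}+\min\{1,\gamma k,\gamma\sqrt k/\tau\},$$
it suffices to give one analyst for each term.

*The first term.* Take $d=\min\{n,\lfloor k'\rfloor\}$. Apply Lemma 3.3 to the map that clamps each coordinate to $[-n,n]$. This uses $O(d\log^2n)\le k$ queries. Let $c$ be the sign vector of $v'$, and output the fixed function $(1-c_iy)/2$. For each $X$, with probability at least $1-1/n$,
$$\langle c,X\rangle\ge\|X\|_1-2\|X-v'\|_1\ge\|X\|_1-8N\sqrt d.$$
The error is $|\langle c,X\rangle|/(2n)$, and by (4) its expectation is $\Omega(\sqrt{d/n})$.

*The second term.* Let $d$ be the largest power of $4$ not exceeding $n\min\{1,k'/N^2\}$. Set
$$\theta=\sqrt{d/n},\qquad\beta=8\theta,\qquad\lambda=2\beta(J+1),\qquad m=\min\{2/\gamma,\ k'/\theta\}.$$
Then $16J\lambda^2N^2=O(dN^2\log^3n/n)\le d$, so $u\le d$. On each of the $u$ blocks, draw independent Gumbel variables and use the decoder
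$$x\mapsto\arg\max_{c\in\{\pm1\}^B}\big(\beta\langle c,x\rangle+G_c\big).$$

We check the hypothesis on the weight. Fix $x$, and let $\pi_c\propto e^{\beta\langle c,x\rangle}$ be the law of its label. If $\mathrm{dist}(x,c)\le r$, then $c$ wins at $x$ once $2\beta r$ is added to its score. By the Gumbel-max identity, this has probability at most $e^{2\beta r}\pi_c$. Hence
$$\mathbb E\,W(x)\le\sum_c\int_0^\infty\lambda e^{-\lambda r}e^{2\beta r}\pi_c\,dr=\frac\lambda{\lambda-2\beta}=1+\frac1J.$$

Lemma 3.6 now gives a decoder $D$. Since $\lambda\Sigma\le3u(1+\lambda)+2\lambda m$, the number of queries is
$$O\big((1+\theta^2N^2+\theta m)\log^6n\big)=O(k'\log^6n)\le k.$$
The analyst outputs the query of Lemma 3.4 built from $M_c(S,(i,y))=\gamma m(1-c_iy)/4$, where $\bot$ is read as $0$. On the success event $\mathcal S$ of Lemma 3.6 the depth is at least $m$, so
$$\Delta_S(M)=\frac{\gamma m}{4n}\,|\langle D(X),X\rangle|.$$

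Let $F=\|X\|_1-\langle D^0(X),X\rangle\ge0$. Given $X$, coordinate $i$ contributes $2|X_i|/(1+e^{2\beta|X_i|})\le1/\beta$ to $F$ in expectation. Thus $\mathbb EF\le\sqrt{nd}/8$. On $\mathcal S$, property 2 and Cauchy–Schwarz give
$$\langle D(X),X\rangle\ge\|X\|_1-F-2\sqrt{d/1000}\,\|X\|_2.$$
Since $\Pr[\mathcal S\mid X]\ge7/8$, (4) implies
$$\mathbb E\big[1_{\mathcal S}\langle D(X),X\rangle\big]\ge\Big(\frac7{16}-\frac18-\frac2{\sqrt{1000}}\Big)\sqrt{nd}\ge\frac{\sqrt{nd}}5.$$
Finally, $\theta\ge\frac12\min\{1,\sqrt{k'}/N\}$, and so
$$\mathbb E\,\Delta_S(M)\ge\frac{\gamma m\theta}{20}=\frac{\min\{2\theta,\gamma k'\}}{20}=\Omega\big(\min\{1,\ \gamma k',\ \gamma\sqrt{k'}/\tau\}\big).\qquad∎$$

## 4 Applications

### 4.1 Convex optimization after private preprocessing

**Corollary 4.1.** *Let $0<\varepsilon\le1$ and $\delta\in(0,1/2]$. Suppose that an $(\varepsilon,0)$-differentially private algorithm uses $S$ to choose a loss $\ell(w,z)\in[0,1]$ that is convex and $1$-Lipschitz in $w$ on the Euclidean unit ball. Let $w_S$ minimize the training loss plus $\|w\|^2/(2\sqrt n)$. With probability at least $1-\delta$,*
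$$\mathbb E_{z\sim P}\,\ell(w_S,z)\le\min_w\mathbb E_{z\sim P}\,\ell(w,z)+O\Big(\varepsilon+\frac{\log(1/\delta)}{\sqrt n}\Big).$$

*Proof.* For each $\ell$, this algorithm is $O(1/\sqrt n)$-uniformly stable [BE02, SSSS10]. A population minimizer $w^*$ depends only on $\ell$ and $P$. Apply Theorem 1.2 to the algorithm and to the fixed function $\ell(w^*,\cdot)$. The claim follows because the training loss of $w_S$ exceeds that of $w^*$ by at most $1/(2\sqrt n)$. ∎

### 4.2 Estimating the true loss

Any query of an analyst could serve as its final output. By a union bound, Theorem 1.1(a) therefore controls all $k$ queries at once. Taking $\tau=1/n$ or $\tau=\sqrt\gamma\,k^{1/4}$ gives the upper bound in (2). The second choice also answers $\tilde\Omega(1/\gamma^2)$ queries to constant accuracy for every $\gamma\ge1/n$.

Conversely, if all reports are within $\tau$ of both losses, then every query has estimation error at most $2\tau$. For $\gamma\ge1/\sqrt n$, either $\tau>1/\log^2n$, or Theorem 1.1(b) gives $\tau=\tilde\Omega(\min\{1,\gamma k,\gamma\sqrt k/\tau\})$. This is the lower bound in (2).

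For unrestricted estimators, we first make a decoder account for all but $\tilde O(1/\gamma^2)$ data points. We then trace the remaining ones.

*Proof of Theorem 1.3.* Multiplying queries by $20\alpha$ reduces the claim to accuracy $1/20$ and stability $\gamma/(20\alpha)$. So assume $\alpha=\tau=1/20$.

We may also assume that the mechanism is accurate whenever $M(S,\cdot)$ is constant. It can compute the true loss in that case, and correcting such reports does not increase its probability of error. The lemmas of Section 3 are thus available.

*The distribution.* Let $d\in[n^3,4n^3)$ be a power of $4$. A *key* $\kappa$ consists of a sign $\kappa(t,U)$ for each $t\in[T]$ and $U\subseteq[d]$, where $T$ is fixed below. The domain consists of the pairs $(i,\kappa)$. Draw independent uniform keys $\kappa_1,\dots,\kappa_d$, known to the analyst, and let $P$ be uniform on the pairs $(i,\kappa_i)$. It suffices to prove the claim on average over the keys. With probability at least $1-1/n$, the sampled indices are distinct.

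*First stage.* Let $X$ be the histogram of the indices. Apply Lemma 3.6 with identity decoders, $\lambda=\ln(4dJ)$ and $m=2/\gamma$. Its hypotheses hold because $u=\tilde O(\gamma^{-2})\le d$ and
$$W\le\Big(\frac{1+e^{-\lambda}}{1-e^{-\lambda}}\Big)^d\le1+\frac1J.$$
This stage uses $\tilde O(\gamma^{-2})$ queries, none of which involves the keys.

For a label $c$, put $U(c)=\{i:c_i=0\}$, and let $U^*=U(D(X))$. On success, $U^*$ contains at least $0.99d$ unsampled indices by property 2. It contains at most $n_0=4J\Sigma=\tilde O(\gamma^{-2})$ sampled indices by property 3.

*Running without knowing $U^*$.* The analyst runs an independent copy of the tracing procedure below for every $U\subseteq[d]$. It combines their queries by Lemma 3.4, using copy $U(c)$ for label $c$, and gives each report to all the copies. Since the depth is at least $2/\gamma$, the combined query agrees at $S$ with that of copy $U^*$.

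Condition on a successful first stage, a dataset with distinct indices, the mechanism's coins, and the coins and key signs of all the other copies. The signs $\kappa_i(t,U^*)$ of the unsampled indices remain independent and uniform. We analyze copy $U=U^*$.

*Tracing.* Let $N'=N+\sqrt{n_0}$ and $\Gamma=\sqrt{8T\ln(200d)}$. Start with the active set $V=U$ and all scores equal to zero. Write $\nu$ for the number of active sampled indices. Round $t\in[T]$ has four steps.

1. Use Lemma 3.2 to find $\hat\nu$ with $|\hat\nu-\nu|\le N$. Call the round *large* if $\hat\nu\ge64N'$. Set $\omega=32N'/\hat\nu$ in a large round and $\omega=1/2$ otherwise.
2. Draw $p$ uniformly from $[-\omega,\omega]$, and independent signs $q_i$ of mean $p$ for $i\in V$. Define $f(i,\kappa)=q_i\,\kappa_i(t,U)\,\kappa(t,U)$ for $i\in V$, and $f=0$ elsewhere.
3. In a large round, submit $\mathrm{clamp}_{[0,1]}\big(\frac12+\frac\gamma4\sum_jf(s_j)\big)$. Otherwise submit $(1+f(z))/2$. Let $a=1$ if the report is at least $1/2$, and $a=-1$ if not.
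4. Add $a(1-p^2/\omega^2)\,q_i/(1+pq_i)$ to the score of each $i\in V$. Remove $i$ from $V$ if its score exceeds $\Gamma$ in absolute value.

The query reveals $q_i$ only through $q_i\kappa_i(t,U)$. For unsampled indices, these products are uniform signs independent of $p$ and $q$. Given the history before step 2, $a$ is therefore a function of the sampled $q_i$ and independent noise.

It follows that the score of an unsampled index is a martingale with increments bounded by $2$. By the maximal form of Azuma's inequality, the probability that any such index is removed is at most $0.01$. Call the run *alive* as long as no unsampled index has been removed and no report has been inaccurate.

*Drift of the sampled scores.* Condition on the history before step 2 of a round that starts alive. Let $\eta$ be the probability of an inaccurate report in step 3. In a large round, $\eta=0$.

Suppose that $|p|\ge\omega/4$. In a large round, $\sum_jf(s_j)$ has mean $p\nu$ with $|p|\nu\ge7N'$, and variance at most $n_0$. In any other round, the true loss minus $1/2$ has mean $p|V|/(2d)$, of magnitude at least $0.06$, and variance at most $1/(4d)$. In both cases Chebyshev's inequality shows that, except with probability $1/8$, every accurate report gives $a=\mathrm{sign}\,p$. Since $\mathbb E|p|=\omega/2$ and $\mathbb E[|p|1_{|p|<\omega/4}]=\omega/32$,
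$$\mathbb E[pa]\ge\frac\omega2-\frac\omega{16}-\frac\omega8-2\omega\eta\ge\frac\omega4-2\omega\eta.$$

Let $\phi(p)=\mathbb E[a\mid p]$. Differentiating the law of the sampled signs gives
$$\phi'(p)=\mathbb E\Big[a\sum_i\frac{q_i}{1+pq_i}\ \Big|\ p\Big],$$
where the sum is over the active sampled indices. By integration by parts, their total score increases in expectation by
$$\frac1{2\omega}\int_{-\omega}^\omega\Big(1-\frac{p^2}{\omega^2}\Big)\phi'(p)\,dp=\frac2{\omega^2}\,\mathbb E[pa]\ge\frac1{2\omega}-8\eta\ge\frac{\nu+1}{66N'}-8\eta.\tag{5}$$

*Conclusion.* Let $\Psi=\nu+1$ while the run is alive, and $\Psi=0$ afterwards. This quantity never increases. Divide the rounds into $\lceil\log_2(100(n+1))\rceil$ epochs of length $T_0$.

During the rounds of an epoch that start alive, the total sampled score grows by at most $(2\Gamma+2)\Psi_{\rm start}$. The sum of $\eta$ over those rounds has expectation at most $1$, because the first inaccurate report ends them. Summing (5) gives
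$$\frac{T_0}{66N'}\,\mathbb E\Psi_{\rm end}\le(2\Gamma+2)\,\mathbb E\Psi_{\rm start}+8.$$

Since $\Gamma=O(\sqrt{T_0}\log n)$, taking $T_0=\lceil CN'^2\log^2n\rceil$ for a large constant $C$ yields
$$\mathbb E\Psi_{\rm end}\le\tfrac12\mathbb E\Psi_{\rm start}+0.01.$$
After the last epoch, the run is alive with probability at most $\mathbb E\Psi\le0.03$. Some report is therefore inaccurate with conditional probability at least $0.96$.

The unconditional probability is at least $0.96\,(7/8-1/n)\ge3/4$, and the total number of queries is $\tilde O(\gamma^{-2})$. ∎

## References

- [Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.
- [BE02] O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.
- [BKZ20] O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.
- [BNS+16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
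- [BS16] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- [CV13] K. Chaudhuri and S. Vinterbo. A stability-based validation procedure for differentially private machine learning. NIPS, 2013.
- [Dew26] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
- [DFH+15a] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- [DFH+15b] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS, 2015.
- [DN03] I. Dinur and K. Nissim. Revealing information while preserving privacy. PODS, 2003.
- [DORS08] Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith. Fuzzy extractors: how to generate strong keys from biometrics and other noisy data. SIAM J. Comput., 2008.
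- [FGK+19] D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri and K. Sridharan. Hypothesis set stability and generalization. NeurIPS, 2019.
- [FS17] V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT, 2017.
- [FV18] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. NeurIPS, 2018.
- [FV19] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.
- [HU14] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
- [LT25] X. Lyu and K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. STOC, 2025.
- [MPX13] G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.
- [NN26] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
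- [RRST16] R. Rogers, A. Roth, A. Smith and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS, 2016.
- [SSSS10] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.
- [SU15] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
- [Tar03] G. Tardos. Optimal probabilistic fingerprint codes. STOC, 2003.
- [TS13] A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT, 2013.
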